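# Consistent and efficient variable selection among exponentially many models under a finite variance

Claude

*Autonomous unpublished manuscript*

**Summary.** The Bridge criterion of Ding, Tarokh and Yang is consistent in parametric regression, and asymptotically loss and risk efficient in nonparametric regression. Its guarantee needs at least four moments of the noise, a polynomial restriction on the incorrect models, and a restriction on the correct models that excludes all-subset selection in growing dimension. We obtain the same conclusions for exponentially many non-nested models, arbitrary fixed designs, and noise with only a finite variance. For a bounded regression function it suffices that the logarithm of the number of models be negligible relative to $n$ times the smallest risk of an incorrect model. We prove that no selection rule can improve this threshold, and that its dependence on the bound for the regression function has the right order. The new criterion compares least squares fits in pairs, on clipped pseudo-responses. Its unclipped version covers every case of the earlier theorem.

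**Keywords:** Asymptotic efficiency, Bridge criterion, Consistency, Heavy tails, Variable selection

## 1. Introduction

We observe $y=f+e\in\mathbb R^n$. The vector $f$ holds the values of a regression function at fixed design points, and $e_1,\dots,e_n$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. A list $\mathcal A_n$ of subsets of $d_n$ variables is given, and each $\alpha\in\mathcal A_n$ has a least squares fit $\hat f(\alpha)$. We want to select a model whose loss $\mathcal L_n(\alpha)=n^{-1}\|\hat f(\alpha)-f\|^2$ and risk $\mathcal R_n(\alpha)=E\mathcal L_n(\alpha)$ are asymptotically the smallest in the list. If some models represent $f$ exactly, we also want to identify the smallest of them.

Classical criteria meet one of these two aims. BIC is consistent, while AIC and $C_p$ are efficient when every model is incorrect (Shao, 1997). The efficiency theory has two branches. Shibata (1981) assumed Gaussian noise and allowed exponentially many models; see also Birgé and Massart (2007). Li (1987) assumed finitely many moments and allowed polynomially many models; see also Baraud (2000).

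Procedures that meet both aims were given by Yang (2007), Liu and Yang (2011) and Zhang and Yang (2015), and for autoregression by Ing (2007) and Ding et al. (2018). The closest work to ours is *Optimal variable selection in regression models* by Ding, Tarokh and Yang, cited below as DTY. Their main result, Theorem 2, shows that the Bridge criterion (BC), which has a harmonic penalty, meets both aims. It belongs to Li's branch and assumes $d_n<n$. DTY leave efficiency in high dimensions open.

For large lists, the usual tool is a penalty for the number of models (Barron et al., 1999; Chen and Chen, 2008). In this line, Zhang et al. (2026) prove selection consistency under sub-Weibull noise. They also give an oracle inequality, with leading constant two and a complexity-penalized benchmark. For heavy tails, pairwise robust comparisons give optimal rates and oracle inequalities (Lugosi and Mendelson, 2020; Kwon et al., 2021; Li and Neykov, 2026). These results do not give a loss ratio tending to one against the best full-sample least squares fit on a fixed design. This leaves the following question.

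*Can one criterion be consistent and efficient for lists as large as Gaussian noise permits, when the noise has only a finite variance?*

We show that it can when the regression function is bounded, and we determine how large the list may be. To our knowledge, the efficiency statement is new even without the requirement of consistency.

Section 2 defines the criterion. Section 3 recalls the result of DTY, and states the main theorem and a matching lower bound. Section 4 treats $d_n>n$, and Section 5 concludes. Proofs are in Sections A–F, after the references.

## 2. A pairwise Bridge criterion

Each $\alpha\in\mathcal A_n$ is a nonempty set of linearly independent columns of the design matrix. Write $d(\alpha)$ for its size and $P(\alpha)$ for the projection on its span, so that $\hat f(\alpha)=P(\alpha)y$. Let $\hat\sigma_n^2$ estimate $\sigma^2$.

The criterion uses a sequence $\lambda_n\to\infty$, which may diverge arbitrarily slowly, and a sequence $b_n\ge1$, intended to bound $\|f\|_\infty$. Put

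$$T_n=\lambda_n^{1/3}b_n,\qquad \nu_n=\lambda_nb_n^2 .$$

Let $\psi_t(x)=\max\{-t,\min(x,t)\}$ and $\tau_t(x)=x-\psi_t(x)$, applied coordinatewise to vectors. Let $Q=I-n^{-1}\mathbf 1\mathbf 1^{\mathrm T}$. The *pseudo-response* of model $\alpha$ is

$$\tilde y(\alpha)=y-Q\,\tau_{T_n}\big(y-\psi_{b_n}(\hat f(\alpha))\big).\tag{1}$$

It is obtained by removing from $y$ the centred excess of the large residuals. The evidence against $\alpha$ in favour of $\beta$ is a difference of $C_p$ scores computed on this pseudo-response:

$$D(\alpha,\beta)=\|\tilde y(\alpha)-\hat f(\alpha)\|^2-\|\tilde y(\alpha)-\hat f(\beta)\|^2+2\hat\sigma_n^2\{d(\alpha)-d(\beta)\}.\tag{2}$$

A model receives an allowance against its own extensions. Let $H_N=\sum_{j=1}^N j^{-1}$. For $\alpha\subsetneq\beta$, define

$$
\begin{aligned}
N(\alpha,\beta)&=\operatorname{card}\{\gamma\in\mathcal A_n:\alpha\subsetneq\gamma,\ d(\gamma)\le d(\beta)\},\\
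J(\alpha,\beta)&=\nu_nH_{N(\alpha,\beta)}+\lambda_n^{-1/4}\hat\sigma_n^2d(\alpha).
\end{aligned}\tag{3}
$$

For all other pairs, put $J(\alpha,\beta)=0$. The *pairwise Bridge criterion* (PBC) selects

$$\hat\alpha_n\in\arg\min_{\alpha\in\mathcal A_n}\Gamma(\alpha),\qquad \Gamma(\alpha)=\max_{\beta\in\mathcal A_n}\{D(\alpha,\beta)-J(\alpha,\beta)\},\tag{4}$$

taking a minimizer of smallest dimension. The choice $\beta=\alpha$ shows that $\Gamma\ge0$. *Plain PBC* is the version without clipping, in which $\tilde y(\alpha)=y$ and $\nu_n=\lambda_n$.

The two ingredients have separate roles.

1) In a large list, some model will fit the outliers. The ordinary residual sum of squares rewards that model. The pseudo-response no longer contains the outliers, so (2) charges the model for the loss that it actually incurs.

2) For the list $\{1\},\{1,2\},\dots$, the harmonic term in (3) is $H_{d(\beta)-d(\alpha)}$, where BC uses $H_{d(\beta)}-H_{d(\alpha)}$. Restarting the sum at each model protects a true model of any dimension. Counting models instead of dimensions protects it against any number of extensions.

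The harmonic penalty is due to Ding et al. (2018) and DTY. Pseudo-responses are a standard device in robust regression (Huber, 1981; Oh et al., 2007), and a different robust $C_p$ was proposed by Ronchetti and Staudte (1994). Minimizing a worst-case pairwise comparison follows Birgé (2006) and Kwon et al. (2021).

## 3. Asymptotic performance of BC and PBC

### 3.1. Regression models and goals

The design, the list and $f$ may change with $n$. The law of $e_1$ is fixed and unknown. With $\Delta_n(\alpha)=n^{-1}\|f-P(\alpha)f\|^2$, we have

$$n\mathcal L_n(\alpha)=n\Delta_n(\alpha)+\|P(\alpha)e\|^2,\qquad n\mathcal R_n(\alpha)=n\Delta_n(\alpha)+\sigma^2d(\alpha).$$

A model is *correct* if $\Delta_n(\alpha)=0$. Let $\mathcal A_n^c$ be the set of correct models, let $\mathcal W_n=\mathcal A_n\setminus\mathcal A_n^c$, and put

$$\xi_n=\min_{\alpha\in\mathcal W_n}n\mathcal R_n(\alpha).$$

Conditions involving $\xi_n$ are void when $\mathcal W_n$ is empty.

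In the *nonparametric case*, $\mathcal A_n^c=\emptyset$ for all large $n$. In the *parametric case*, for all large $n$ there is a correct model $\alpha_n^c$, of dimension $s_n$, and

$$\alpha_n^c\subseteq\alpha\ \text{ for all }\alpha\in\mathcal A_n^c,\qquad s_n/\xi_n\to0.\tag{5}$$

These are conditions (8) and (9) of DTY.

We call a rule $\hat\alpha_n$ *adaptively optimal* if it has the following properties.

- In the parametric case, with probability tending to one, $\hat\alpha_n=\alpha_n^c$ and this model minimizes both $\mathcal L_n$ and $\mathcal R_n$.
- In the nonparametric case, $\mathcal L_n(\hat\alpha_n)/\min_\alpha\mathcal L_n(\alpha)\to_p1$ and $\mathcal R_n(\hat\alpha_n)/\min_\alpha\mathcal R_n(\alpha)\to_p1$.

### 3.2. The scope of the Bridge criterion

Let $S_n(\alpha)=\|y-\hat f(\alpha)\|^2$. BC minimizes $S_n(\alpha)+\lambda_n'\hat\sigma_n^2H_{d(\alpha)}$ over the models whose dimension is at most that of the $C_p$ choice. Theorem 2 of DTY proves that BC is adaptively optimal. It assumes $\hat\sigma_n^2\to_p\sigma^2$ and Li's condition

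$$Ee_1^{4m}<\infty,\qquad\sum_{\alpha\in\mathcal W_n}\{n\mathcal R_n(\alpha)\}^{-m}\to0\qquad\text{for some }m\ge1,\tag{6}$$

together with the following.

- **Parametric case.** The penalty satisfies $\lambda_n'/s_n\to\infty$ and $\limsup\lambda_n'\sigma^2s_n/\xi_n<1$. For each fixed $\ell$, the number of correct models of dimension at most $s_n+\ell$ is bounded. For some $m'\ge1$ with $Ee_1^{4m'}<\infty$,
$$\lim_{\ell\to\infty}\limsup_{n\to\infty}\sum_{\alpha\in\mathcal A_n^c,\ d(\alpha)>s_n+\ell}\{d(\alpha)-s_n\}^{-m'}=0.$$
- **Nonparametric case.** The risk is *regular*, meaning that asymptotically optimal models have asymptotically the optimal dimension $d_n^R$. In addition, $d_n^R\ge d_0>1$ and $\lambda_n'\le q\,d_n^R/\log d_n^R$ for some $q<2(d_0-1)/d_0$.

If $\|f\|^2=O(n)$, then (6) forces $\operatorname{card}(\mathcal W_n)=o(n^m)$. The condition used by Shibata (1981) for Gaussian noise is much weaker:

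$$\sum_{\alpha\in\mathcal W_n}\exp\{-\delta n\mathcal R_n(\alpha)\}\to0\qquad\text{for every }\delta>0.\tag{7}$$

For BC, condition (6) cannot be replaced by (7) unless the noise is sub-Gaussian.

**Proposition 1.** *Suppose that $\liminf_{x\to\infty}x^{-2}\log\{1/\mathbb P(|e_1|>x)\}=0$ and $\hat\sigma_n^2\to_p\sigma^2$. Along a sequence of sample sizes, there are a parametric and a nonparametric problem with $\|f\|_\infty=1$, $\operatorname{card}(\mathcal A_n)\le n$ and $\xi_n/\log n\to\infty$ that have the following property. For every choice of $\lambda_n'$, the loss ratio of BC tends to infinity in probability, and its risk ratio is at least $2-o_p(1)$.*

The hypothesis covers Laplace noise and every Student law with finite variance.

### 3.3. Adaptive optimality of PBC

**Theorem 1.** *Assume that $\hat\sigma_n^2\to_p\sigma^2$ and $\lambda_n\to\infty$.*

*(A) Suppose that $\|f\|_\infty\le b_n$ for all large $n$, and that*

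$$\sum_{\alpha\in\mathcal W_n}\exp\{-\delta n\mathcal R_n(\alpha)/\nu_n\}\to0\qquad\text{for every }\delta>0.\tag{8}$$

*Then PBC is adaptively optimal. No moment beyond the second is needed.*

*(B) Suppose that (6) holds and $\lambda_n\log\xi_n=o(\xi_n)$. In the parametric case, suppose also that for some $m'\ge1$ with $Ee_1^{4m'}<\infty$,*

$$\sum_{\alpha\in\mathcal A_n^c\setminus\{\alpha_n^c\}}\{d(\alpha)-s_n+\lambda_n\}^{-m'}\to0.\tag{9}$$

*Then plain PBC is adaptively optimal. No bound on $f$ is needed.*

A sufficient condition for (8) is

$$\lambda_nb_n^2\log\{2\operatorname{card}(\mathcal A_n)\}=o(\xi_n).\tag{10}$$

**Corollary 1.** *Assume that $\hat\sigma_n^2\to_p\sigma^2$.*

*(i) Suppose that $\sup_n\|f\|_\infty<\infty$ and Shibata's condition (7) holds. Then there is a sequence $\kappa_n\to\infty$ such that PBC is adaptively optimal for all $\lambda_n,b_n\to\infty$ with $\lambda_nb_n^2\le\kappa_n$.*

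*(ii) Under the hypotheses of Theorem 2 of DTY, plain PBC is adaptively optimal for every $\lambda_n\to\infty$ with $\lambda_n\log\xi_n=o(\xi_n)$. If $\lambda_n'\to\infty$, one such choice is $\lambda_n=(\lambda_n')^{1/2}$.*

**Remark 1 (Interpretation of the conditions).** By Corollary 1(ii), part (B) covers every problem treated by the earlier theorem. Part (A) compares with that theorem as follows.

| | DTY, Theorem 2 | Theorem 1(A) |
|---|---|---|
| Noise | at least four moments | finite variance |
| Incorrect models | polynomial condition (6) | exponential condition (8) |
| Correct models | summability conditions | any number |
| True dimension | $s_n=o(\xi_n^{1/2})$ | $s_n=o(\xi_n)$ |
| Risk function | regular | arbitrary |
| Number of variables | $d_n<n$ | arbitrary |
| Regression function | arbitrary | bounded by $b_n$ |

The last row is the only new restriction on the problem, and Theorem 2 below shows that it cannot be removed. A fixed bound on $f$ need not be known, because $b_n$ may diverge slowly.

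**Remark 2 (Method of proof).** The arguments of Li (1987), Shao (1997) and DTY rest on the uniform convergence of $\mathcal L_n(\alpha)/\mathcal R_n(\alpha)$ to one. Under (A) this convergence can fail, as the example in Proposition 1 shows. We prove that the ratio is still uniformly at least $1-o_p(1)$. We then bound each error relative to the realized loss instead of the risk.

### 3.4. Can any rule handle a larger list?

**Theorem 2.** *Let $b_n\ge1$, $M_n\to\infty$ and $r_n\to\infty$, with $r_n=o(n)$. Suppose that*

$$\text{(i)}\quad\liminf_{n\to\infty}\frac{r_n}{\log M_n}<\infty,\qquad\text{or}\qquad\text{(ii)}\quad\liminf_{n\to\infty}\frac{r_n}{b_n^2\log M_n}=0 .$$

*Then there are a symmetric noise law with finite variance and a constant $c>0$ such that, for infinitely many $n$, some orthonormal design and some list of at most $M_n$ models have the following property. For every selection rule, even one that knows the noise law, there is an $f$ with $\|f\|_\infty\le b_n$, $\mathcal A_n^c=\emptyset$ and $\xi_n\ge r_n$ for which*

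$$\mathbb P\Big\{\mathcal L_n(\hat\alpha_n)\ge(1+c)\min_\alpha\mathcal L_n(\alpha),\ \ \mathcal R_n(\hat\alpha_n)\ge(1+c)\min_\alpha\mathcal R_n(\alpha)\Big\}\ge0.9 .$$

To compare the two theorems, take $b_n$, $M_n$ and $r_n$ as in the first sentence of Theorem 2, and let $\sigma^2$ be known or consistently estimated. Consider all parametric and nonparametric problems with

$$\operatorname{card}(\mathcal A_n)\le M_n,\qquad\|f\|_\infty\le b_n,\qquad\xi_n\ge r_n .$$

Put $\rho_n=r_n/(b_n^2\log M_n)$. If $\rho_n\to\infty$, then (10) holds with $\lambda_n=\rho_n^{1/2}$, so PBC is adaptively optimal for all these problems. If $\liminf\rho_n=0$, no rule is. The factor $b_n^2$ therefore has the right order.

For bounded $b_n$ the answer is exact: *an adaptively optimal rule exists if and only if $\log M_n=o(r_n)$.* The noise used for case (i) is bounded, so this threshold is the same for bounded noise as for noise with only a finite variance.

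## 4. Use of PBC in high dimension ($n<d_n$)

When $d_n>n$, the full model cannot supply an estimate of $\sigma^2$. The smallest residual sum of squares in the list can be used instead.

**Proposition 2.** *If $\max_\alpha d(\alpha)+\log\operatorname{card}(\mathcal A_n)=o(n)$ and $\min_\alpha\Delta_n(\alpha)\to0$, then $n^{-1}\min_\alpha S_n(\alpha)\to_p\sigma^2$.*

The proposition may also be applied to any sublist that satisfies its conditions. In the two examples below, $f$ is bounded and $\lambda_n,b_n$ diverge, so that $\nu_n$ can grow as slowly as we wish.

*Best subset selection.* Let the list consist of all linearly independent sets of at most $k_n$ variables. Then (10) holds if

$$\nu_nk_n\log d_n=o(\xi_n).$$

In the parametric case, suppose that $\Delta_n$ is bounded away from zero on $\mathcal W_n$. PBC is then consistent whenever $k_n\log d_n=o(n/\nu_n)$. If no model is correct, the same procedure is loss and risk efficient under the displayed condition. No data are set aside, so the benchmark is the best fit on the whole sample.

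*Sparse additive models.* Let a model consist of at most $q$ out of $p_n$ covariates, with $q$ fixed, and an initial segment of a basis for each of them. The list has at most $(np_n+1)^q$ members. Suppose that $\Delta_n(\alpha)\ge c\,d(\alpha)^{-\gamma}$ for constants $c,\gamma>0$. Then $\xi_n$ is at least a constant multiple of $n^{1/(1+\gamma)}$, and PBC is efficient whenever

$$\nu_n\log(np_n)=o\big(n^{1/(1+\gamma)}\big).$$

Condition (6) would allow only polynomial growth of $p_n$.

## 5. Conclusion

For bounded regression functions, consistency and efficiency can be attained together under a finite variance, up to the largest list size at which efficiency alone is possible.

Several matters remain open. Evaluating (4) requires all pairs of models, and we give no fast algorithm for exponential lists. The exponents $1/3$ and $1/4$ were chosen for the proofs, and we have not studied finite-sample tuning. When $b_n\to\infty$, our results leave undecided the boundary case in which $\rho_n$ stays between two positive constants. Finally, we keep the separation condition (5) of DTY. If consistency is the only aim and the tails are light, weaker separation suffices (Zhang et al., 2026).

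## References

Baraud, Y. (2000). Model selection for regression on a fixed design. *Probab. Theory Related Fields 117*, 467–493.

Barron, A., L. Birgé, and P. Massart (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields 113*, 301–413.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist. 42*, 273–325.

Birgé, L. and P. Massart (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields 138*, 33–73.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities.* Oxford University Press.

Chen, J. and Z. Chen (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika 95*, 759–771.

Ding, J., V. Tarokh, and Y. Yang (DTY). Optimal variable selection in regression models. Manuscript.

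Ding, J., V. Tarokh, and Y. Yang (2018). Bridging AIC and BIC: a new criterion for autoregression. *IEEE Trans. Inf. Theory 64*, 4024–4043.

Huber, P. J. (1981). *Robust Statistics.* Wiley.

Ing, C.-K. (2007). Accumulated prediction errors, information criteria and optimal forecasting for autoregressive time series. *Ann. Statist. 35*, 1238–1277.

Kwon, J., G. Lecué, and M. Lerasle (2021). A MOM-based ensemble method for robustness, subsampling and hyperparameter tuning. *Electron. J. Stat. 15*. arXiv:1812.02435.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist. 15*, 958–975.

Li, Y. and M. Neykov (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

Liu, W. and Y. Yang (2011). Parametric or nonparametric? A parametricness index for model selection. *Ann. Statist. 39*, 2074–2102.

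Lugosi, G. and S. Mendelson (2020). Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc. 22*, 925–965.

Oh, H.-S., D. W. Nychka, and T. C. M. Lee (2007). The role of pseudo data for robust smoothing with application to wavelet regression. *Biometrika 94*, 893–904.

Ronchetti, E. and R. G. Staudte (1994). A robust version of Mallows's $C_p$. *J. Amer. Statist. Assoc. 89*, 550–559.

Shao, J. (1997). An asymptotic theory for linear model selection. *Statist. Sinica 7*, 221–242.

Shibata, R. (1981). An optimal selection of regression variables. *Biometrika 68*, 45–54.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl. 5*, 302–305.

Yang, Y. (2007). Prediction/estimation with simple linear models: is it really that simple? *Econometric Theory 23*, 1–36.

Zhang, Y., W. Liu, and Y. Yang (2026). A unified descriptive-complexity framework for model selection under correlated designs. arXiv:2608.26618.

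Zhang, Y. and Y. Yang (2015). Cross-validation for selecting a model selection procedure. *J. Econometrics 187*, 95–112.

## Supporting material

## A. Notation and standard inequalities

We drop the index $n$ and write $P_\alpha$, $d_\alpha$, $P_\alpha^\perp=I-P_\alpha$, $L_\alpha=n\mathcal L_n(\alpha)$ and $R_\alpha=n\mathcal R_n(\alpha)$. Put

$$u_\alpha=\hat f(\alpha)-f=P_\alpha e-P_\alpha^\perp f,$$

so that $L_\alpha=\|u_\alpha\|^2$. In the parametric case, $\star$ denotes $\alpha_n^c$.

We write $U_\alpha=o_u(V_\alpha)$ if $\max_{\alpha\in\mathcal W}|U_\alpha|/V_\alpha\to_p0$. Under (8), a union bound gives this conclusion whenever, for each $\varepsilon>0$, there are $C,\delta>0$ such that

$$\mathbb P(|U_\alpha|>\varepsilon V_\alpha)\le C\exp(-\delta R_\alpha/\nu)\quad\text{for all }\alpha\in\mathcal W\text{ and all large }n.\tag{11}$$

Condition (8) also implies $\nu=o(\xi)$. Under (A) we thus have $b=o(T)$, $T^2=o(\nu)$ and $\nu=o(\xi)$.

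We use four published inequalities. In the first two, $X$ has independent coordinates, each lying in an interval of length $\ell$. The first three are Theorems 2.8, 7.12 and 11.6 of Boucheron et al. (2013).

*Hoeffding's inequality.* If $EX=0$ and $v$ is fixed, then $\mathbb P(|\langle X,v\rangle|>x\|v\|)\le2\exp(-2x^2/\ell^2)$.

*Talagrand's inequality.* If $F$ is convex and 1-Lipschitz, and $m_F$ is a median of $F(X)$, then $\mathbb P(|F(X)-m_F|>x)\le4\exp\{-x^2/(4\ell^2)\}$.

*The contraction inequality.* Let $\epsilon_i$ be independent random signs, let $U$ be a bounded set of vectors, and let $\phi$ be $K$-Lipschitz with $\phi(0)=0$. Then $E\sup_{u\in U}\sum_i\epsilon_i\phi(u_i)\le K\,E\sup_{u\in U}\sum_i\epsilon_iu_i$.

*Whittle's inequalities* (1960, Theorem 2). Suppose that $Ee_1^{4m}<\infty$ with $m\ge1$. For every projection $P$ of rank $k$ and every fixed $v$,

$$E\big|\|Pe\|^2-\sigma^2k\big|^{2m}\le Ck^m,\qquad E|\langle e,v\rangle|^{2m}\le C\|v\|^{2m},$$

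where $C$ depends only on $m$ and the law of $e_1$.

Integrating Talagrand's inequality gives $E\{F(X)-m_F\}^2\le16\ell^2$. For $F\ge0$ it follows that $|m_F-\{EF(X)^2\}^{1/2}|\le4\ell$, and hence

$$\mathbb P\Big(\big|F(X)-\{EF(X)^2\}^{1/2}\big|>4\ell+x\Big)\le4\exp\{-x^2/(4\ell^2)\}.\tag{12}$$

## B. Technical lemmas for the proof of Theorem 1

Under (A), put $z_i=\psi_T(e_i)-E\psi_T(e_1)$. Under (B), put $z=e$. In both cases the $z_i$ are i.i.d. and centred, with variance at most $\sigma^2$. Define $h_\alpha$ by

$$\tilde y(\alpha)=f+z+h_\alpha .$$

**Lemma 1.** *Under (A):*

*(i) $\max_{\alpha\in\mathcal W}R_\alpha/L_\alpha\le1+o_p(1)$;*

*(ii) $L_{\alpha_n}/R_{\alpha_n}\to_p1$ for every nonrandom sequence $\alpha_n\in\mathcal W$;*

*(iii) $\langle z,u_\alpha\rangle=\sigma^2d_\alpha+o_u(L_\alpha)$.*

*Proof.* Let $\mu=E(e_1\mid|e_1|\le T)$, and define

$$\zeta_i=(e_i-\mu)1\{|e_i|\le T\},\qquad g=e-\zeta,\qquad g'=z-\zeta .$$

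Thus $g_i=e_i$ if $|e_i|>T$, and $g_i=\mu\in[-T,T]$ otherwise. Also $g_i'=\psi_T(g_i)-E\psi_T(e_1)$. All three vectors have i.i.d. centred coordinates, and those of $\zeta$ and $g'$ lie in intervals of length $2T$.

Conditionally on $g$, the $\zeta_i$ are still independent and centred. So $\zeta_1$ is uncorrelated with $g_1$ and with $g_1'$. Since $T\to\infty$, we have $E\zeta_1^2\to\sigma^2$. Therefore

$$Eg_1^2=\sigma^2-E\zeta_1^2\to0,\qquad E(g_1')^2=Ez_1^2-E\zeta_1^2\to0.$$

Apply (12) to $\|P_\alpha\zeta\|$ and $\|P_\alpha g'\|$, with $\ell=2T$ and $x=\varepsilon R_\alpha^{1/2}$. Their second moments are $d_\alpha E\zeta_1^2$ and $d_\alpha E(g_1')^2$. Since $\sigma^2d_\alpha\le R_\alpha$ and $T^2\le\nu=o(\xi)$, criterion (11) gives

$$\|P_\alpha\zeta\|^2=\sigma^2d_\alpha+o_u(R_\alpha),\qquad\|P_\alpha g'\|^2=o_u(R_\alpha).\tag{13}$$

Next apply Hoeffding's inequality with the same $x$. For $\langle\zeta,P_\alpha g\rangle$ we condition on $g$ and use $R_\alpha^{1/2}\|P_\alpha g\|\le R_\alpha+\|P_\alpha g\|^2$. For $\langle z,P_\alpha^\perp f\rangle$ we use $\|P_\alpha^\perp f\|^2\le R_\alpha$. By (11),

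$$\langle\zeta,P_\alpha g\rangle=o_u\big(R_\alpha+\|P_\alpha g\|^2\big),\qquad\langle z,P_\alpha^\perp f\rangle=o_u(R_\alpha).\tag{14}$$

It follows that

$$
\begin{aligned}
L_\alpha&=\|P_\alpha^\perp f\|^2+\|P_\alpha\zeta\|^2+2\langle\zeta,P_\alpha g\rangle+\|P_\alpha g\|^2\\
&=\{1+o_u(1)\}\big(R_\alpha+\|P_\alpha g\|^2\big).
\end{aligned}\tag{15}
$$

This proves (i). Part (ii) follows from (15) and Markov's inequality, because $E\|P_{\alpha_n}g\|^2=d_{\alpha_n}Eg_1^2=o(R_{\alpha_n})$.

For (iii), write

$$\langle z,u_\alpha\rangle=\|P_\alpha\zeta\|^2+\langle\zeta,P_\alpha g\rangle+\langle P_\alpha g',P_\alpha e\rangle-\langle z,P_\alpha^\perp f\rangle .$$

The third term is at most $\|P_\alpha g'\|L_\alpha^{1/2}$ in absolute value. The claim now follows from (13)–(15). ∎

The next lemma shows that the dependence of the pseudo-response on the fitted model is negligible. It needs no condition on leverages.

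**Lemma 2.** *Under (A), $\|h_\alpha\|^2=o_u(L_\alpha)$. In the parametric case, also $\|h_\star\|^2=o_p(1)+O_p(\lambda^{-1/3}s)$.*

*Proof.* Put $w_\alpha=\tau_T(y-\psi_b(\hat f(\alpha)))-\tau_T(e)$. Since $E\psi_T(e_1)=-E\tau_T(e_1)$, definition (1) gives

$$h_\alpha=\Big\{n^{-1}\sum_i\tau_T(e_i)-E\tau_T(e_1)\Big\}\mathbf 1-Qw_\alpha .$$

The first vector does not depend on $\alpha$, and its expected squared norm is $\operatorname{var}\{\tau_T(e_1)\}\to0$. As $Q$ is a projection, it remains to bound $\|w_\alpha\|$.

*Step 1: reduction to a supremum.* Take $n$ so large that $T\ge4b$. Let $I_i=1\{|e_i|>T/2\}$, $\eta=EI_1\le4\sigma^2/T^2$ and $\phi(x)=\min(x^2,4b^2)$.

Because $|f_i|\le b$, the two arguments of $\tau_T$ in the $i$th coordinate of $w_\alpha$ differ by at most $\min(|u_{\alpha,i}|,2b)$. If $I_i=0$, both lie in $[-T,T]$, where $\tau_T$ vanishes. Since $\tau_T$ is 1-Lipschitz,

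$$\|w_\alpha\|^2\le\sum_iI_i\phi(u_{\alpha,i}).$$

Fix $\alpha$ and $t\ge R_\alpha$. Let $U_t$ be the nonempty set of vectors $u=v-P_\alpha^\perp f$ with $v$ in the range of $P_\alpha$ and $\|u\|^2\le t$. Define

$$F_t(x)=\sup_{u\in U_t}\Big\{\sum_ix_i^2\phi(u_i)\Big\}^{1/2},\qquad Z_t=F_t(I_1,\dots,I_n).$$

Then $\|w_\alpha\|\le Z_t$ on the event $\{L_\alpha\le t\}$.

*Step 2: the mean.* The function $\phi$ is $4b$-Lipschitz, and $\sum_i\phi(u_i)\le t$ on $U_t$. Symmetrization, followed by contraction conditionally on the $I_i$, gives

$$EZ_t^2\le\eta t+2E\sup_{u\in U_t}\sum_i\epsilon_iI_i\phi(u_i)\le\eta t+8b\,E\sup_{u\in U_t}\sum_i\epsilon_iI_iu_i .$$

The fixed vector $P_\alpha^\perp f$ contributes zero to the last expectation, and $\|v\|\le t^{1/2}$. That expectation is therefore at most

$$t^{1/2}E\|P_\alpha(\epsilon_iI_i)_{i\le n}\|\le(t\eta d_\alpha)^{1/2}.$$

Using $\sigma^2d_\alpha\le t$, we obtain

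$$EZ_t^2\le\theta t,\qquad\theta=4\sigma^2/T^2+16b/T=O(\lambda^{-1/3}).\tag{16}$$

*Step 3: incorrect models.* The function $F_t$ is a seminorm with $F_t(x)\le2b\|x\|$, so $F_t/(2b)$ is convex and 1-Lipschitz. Fix $\varepsilon>0$. For large $n$ we have $(\theta t)^{1/2}+8b\le\varepsilon t^{1/2}$ for all $t\ge\xi$. So (12), with $\ell=1$, gives for $\alpha\in\mathcal W$

$$\mathbb P(Z_t>2\varepsilon t^{1/2})\le4\exp\{-\varepsilon^2t/(16b^2)\}.$$

Take a union bound over $t=jR_\alpha$, $j\ge1$, and then use $j=\lceil L_\alpha/R_\alpha\rceil$. For large $n$ this yields

$$\mathbb P\{\|w_\alpha\|^2>4\varepsilon^2(L_\alpha+R_\alpha)\}\le8\exp\{-\varepsilon^2R_\alpha/(16b^2)\}.$$

By (11) and Lemma 1(i), $\|w_\alpha\|^2=o_u(L_\alpha)$.

*Step 4: the true model.* For $K\ge1$, Markov's inequality gives $\mathbb P(L_\star>K\sigma^2s)\le1/K$. Applying (16) with $t=K\sigma^2s$, we get $\mathbb P(\|w_\star\|^2>K^2\theta\sigma^2s)\le2/K$. Hence $\|w_\star\|^2=O_p(\lambda^{-1/3}s)$. ∎

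**Lemma 3.** *Under (B), condition (8) holds with $\nu=\lambda$, and so do the conclusions of Lemmas 1 and 2.*

*Proof.* Condition (6) implies $\xi\to\infty$. The function $x/\log x$ is eventually increasing, and $\lambda=o(\xi/\log\xi)$. So for fixed $\delta$ and large $n$, we have $\exp(-\delta R_\alpha/\lambda)\le R_\alpha^{-m}$ on $\mathcal W$. This gives (8).

As in Li (1987), Whittle's inequalities and Markov's inequality give

$$\mathbb P\Big(\big|\|P_\alpha e\|^2-\sigma^2d_\alpha\big|+|\langle e,P_\alpha^\perp f\rangle|>\varepsilon R_\alpha\Big)\le C_\varepsilon R_\alpha^{-m}.$$

Summing over $\mathcal W$ shows that $L_\alpha=R_\alpha\{1+o_u(1)\}$ and $\langle e,u_\alpha\rangle=\sigma^2d_\alpha+o_u(R_\alpha)$. Finally, $h_\alpha=0$ for plain PBC. ∎

## C. Proofs of Theorem 1 and Corollary 1

The argument is the same for (A) and (B), except in Step 4. Let $\mathcal B=\mathcal W$ in the nonparametric case, and $\mathcal B=\mathcal W\cup\{\star\}$ in the parametric case.

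*Step 1: $D$ estimates differences of losses.* Put $V_\alpha=\hat\sigma^2d_\alpha-\langle z,u_\alpha\rangle$. Since $\tilde y(\alpha)-\hat f(\beta)=z+h_\alpha-u_\beta$, expanding (2) gives

$$D(\alpha,\beta)=L_\alpha-L_\beta+2(V_\alpha-V_\beta)+2\langle h_\alpha,u_\beta-u_\alpha\rangle .$$

By the lemmas and the consistency of $\hat\sigma^2$, both $V_\alpha$ and $\|h_\alpha\|^2$ are $o_u(L_\alpha)$.

For the true model, $E|\langle z,u_\star\rangle|\le E\|P_\star z\|\|P_\star e\|\le\sigma^2s$. Together with Lemma 2, Lemma 1(i) and (5), this gives

$$L_\star+|V_\star|+\|h_\star\|^2=O_p(s)=o_p\Big(\min_{\alpha\in\mathcal W}L_\alpha\Big).\tag{17}$$

Any two distinct members of $\mathcal B$ include an incorrect model, and $\|u_\beta-u_\alpha\|^2\le2(L_\alpha+L_\beta)$. Hence, uniformly over $\alpha,\beta\in\mathcal B$,

$$D(\alpha,\beta)=L_\alpha-L_\beta+o_p(1)(L_\alpha+L_\beta).\tag{18}$$

*Step 2: the allowance is negligible.* Consider all pairs $\alpha\subsetneq\beta$ in the nonparametric case, and the pairs $\alpha\subsetneq\beta=\star$ in the parametric case. Every model $\gamma$ counted in $N(\alpha,\beta)$ contains $\alpha$, so

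$$R_\gamma\le R_\alpha+\sigma^2d_\beta\le R_\alpha+R_\beta .$$

By (5), all these models are incorrect, except possibly $\star$.

Fix $\delta>0$. For large $n$ the sum in (8) is at most one. Then, for every $t$, at most $\exp(\delta t/\nu)$ incorrect models have $R_\gamma\le t$. So $N(\alpha,\beta)\le2\exp\{\delta(R_\alpha+R_\beta)/\nu\}$. Since $H_N\le1+\log N$,

$$J(\alpha,\beta)\le2\nu+\delta(R_\alpha+R_\beta)+\lambda^{-1/4}\hat\sigma^2d_\alpha .$$

Here $\delta$ is arbitrary, $\nu=o(\xi)$, and $R_\star=o(\xi)$ in the parametric case. By Lemma 1(i), uniformly over the pairs considered,

$$J(\alpha,\beta)=o_p(1)(L_\alpha+L_\beta).\tag{19}$$

*Step 3: the nonparametric case.* By (18) and (19), there is a random $\varepsilon_n\to_p0$ such that, for all pairs,

$$|D(\alpha,\beta)-J(\alpha,\beta)-(L_\alpha-L_\beta)|\le\varepsilon_n(L_\alpha+L_\beta).$$

Let $\alpha^L$ minimize the loss, with value $L^*$. On the event $\{\varepsilon_n<1\}$,

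$$(1-\varepsilon_n)L_{\hat\alpha}-(1+\varepsilon_n)L^*\le\Gamma(\hat\alpha)\le\Gamma(\alpha^L)\le2\varepsilon_nL^* .$$

Thus $L_{\hat\alpha}/L^*\le(1+3\varepsilon_n)/(1-\varepsilon_n)$, which proves loss efficiency.

Let $\alpha^R$ minimize the risk. Parts (i) and (ii) of Lemma 1 give

$$R_{\hat\alpha}\le\{1+o_p(1)\}L_{\hat\alpha}\le\{1+o_p(1)\}L_{\alpha^R}=\{1+o_p(1)\}R_{\alpha^R}.$$

This proves risk efficiency.

*Step 4: no extension defeats the true model.* We show that, with probability tending to one,

$$D(\star,\beta)\le J(\star,\beta)\quad\text{for all }\beta\supsetneq\star.\tag{20}$$

For such $\beta$, let $\Pi_\beta=P_\beta-P_\star$, a projection of rank $k_\beta=d_\beta-s$. Write $N_\beta=N(\star,\beta)$. We have $\hat f(\beta)=\hat f(\star)+\Pi_\beta y$ and $\Pi_\beta\hat f(\star)=\Pi_\beta f=0$. Therefore

$$
\begin{aligned}
D(\star,\beta)&=2\langle\Pi_\beta\tilde y(\star),\Pi_\beta y\rangle-\|\Pi_\beta y\|^2-2\hat\sigma^2k_\beta\\
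&\le\|\Pi_\beta(z+h_\star)\|^2-2\hat\sigma^2k_\beta .
\end{aligned}\tag{21}
$$

We work on the event $2\hat\sigma^2\ge\tfrac32\sigma^2$, whose probability tends to one.

Under (A), put $x_\beta^2=\nu H_{N_\beta}/18$. Since $\nu/T^2=\lambda^{1/3}$ and $H_N\ge\log(N+1)$, inequality (12) gives

$$\mathbb P\big(\|\Pi_\beta z\|>\sigma k_\beta^{1/2}+8T+x_\beta\big)\le4(N_\beta+1)^{-\lambda^{1/3}/288}.$$

List the extensions of $\star$ in order of nondecreasing dimension. The $j$th of them has $N_\beta\ge j$. The sum of these probabilities is thus at most $4\sum_{j\ge1}(j+1)^{-\lambda^{1/3}/288}$, which tends to zero. Outside the exceptional events, for all $\beta$,

$$
\begin{aligned}
\|\Pi_\beta(z+h_\star)\|^2&\le\tfrac32\sigma^2k_\beta+3(8T+x_\beta+\|h_\star\|)^2\\
&\le\tfrac32\sigma^2k_\beta+\tfrac12\nu H_{N_\beta}+576T^2+9\|h_\star\|^2 .
\end{aligned}
$$

By Lemma 2, the last two terms are $o_p(\nu+\lambda^{-1/4}s)$, and they do not depend on $\beta$. As $H_{N_\beta}\ge1$, (20) follows from (21).

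Under (B), we have $z=e$ and $h_\star=0$. Whittle's inequality gives

$$\mathbb P\big(\|\Pi_\beta e\|^2>\tfrac32\sigma^2k_\beta+\lambda\big)\le\frac{Ck_\beta^{m'}}{(k_\beta+\lambda)^{2m'}}\le C(k_\beta+\lambda)^{-m'}.$$

The sum over $\beta$ tends to zero by (9). Since $J(\star,\beta)\ge\lambda$, we again obtain (20).

*Step 5: the parametric case.* By (17)–(19), for $\alpha\in\mathcal W$,

$$D(\star,\alpha)=-L_\alpha\{1+o_u(1)\},\qquad D(\alpha,\star)-J(\alpha,\star)=L_\alpha\{1+o_u(1)\}.$$

With probability tending to one, the first relation and (20) give $\Gamma(\star)=0$. The second gives $\Gamma(\alpha)>0$ for every incorrect $\alpha$. Every other correct model has a larger dimension than $\star$, so the tie-breaking rule selects $\star$.

By the inclusion in (5), $\star$ minimizes the loss and the risk among correct models. By (17) and $s=o(\xi)$, it does so over the whole list with probability tending to one. This proves Theorem 1. ∎

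*Proof of Corollary 1.* For (i), use (7) to choose $n_1<n_2<\cdots$ such that $\sum_{\alpha\in\mathcal W}\exp(-R_\alpha/j^2)\le1/j$ for $n\ge n_j$. Put $\kappa_n=j$ for $n_j\le n<n_{j+1}$. If $\nu_n\le\kappa_n$, then $\delta/\nu_n\ge\kappa_n^{-2}$ for large $n$, so (8) holds. Also $b_n\ge\|f\|_\infty$ for large $n$, and Theorem 1(A) applies.

For (ii), split the sum in (9) at $d(\alpha)=s_n+\ell$. The lower part has a bounded number of terms, each at most $\lambda_n^{-m'}$. The upper part vanishes as $n\to\infty$ and then $\ell\to\infty$. So (9) holds, and Theorem 1(B) applies.

Finally, $\lambda_n'=O(\xi_n)$ in both cases. In the parametric case this follows from $\limsup\lambda_n'\sigma^2s_n/\xi_n<1$. In the nonparametric case it follows from $\lambda_n'\le3d_n^R\le3\xi_n/\sigma^2$. Hence $(\lambda_n')^{1/2}\log\xi_n=o(\xi_n)$. ∎

## D. Proof of Theorem 2

We hide spikes of the regression function among noise spikes of the same height.

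*Step 1: parameters.* We construct a symmetric integer-valued noise law with $\sigma^2=1/100$. For infinitely many $n$, we also find positive integers $a\le b_n$, $K$ and $G$ such that

$$K^G\le M_n,\qquad GKa^2+r_n\le n,\qquad Ga^2\ge c_0r_n,\qquad Ka^2\,\mathbb P(e_1=a)\ge2\cdot10^4,\tag{22}$$

where $c_0>0$ does not depend on $n$.

In case (i), let $e_1$ equal $\pm1$ with probability $1/200$ each, and zero otherwise. Take

$$a=1,\qquad K=4\cdot10^6,\qquad G=\lfloor\min(r_n,\log M_n/\log K)\rfloor .$$

Then (22) holds for large $n$ along a subsequence on which $r_n/\log M_n$ is bounded.

In case (ii), put $a_n=\lfloor\min(b_n,r_n^{1/2})\rfloor$ and $G_n=\lfloor r_n/a_n^2\rfloor$. Then

$$r_n/2\le G_na_n^2\le r_n,\qquad G_n\le4\max(r_n/b_n^2,1).$$

Hence $\liminf G_n/\log M_n=0$. Put $K_j=4\cdot10^6\cdot2^j$, and choose $n_1<n_2<\cdots$ such that

$$G_{n_j}\log K_j\le\log M_{n_j},\qquad(K_j+1)r_{n_j}\le n_j .$$

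For each $j\ge1$, give mass $2^{-j}/(200a_{n_j}^2)$ to each of $\pm a_{n_j}$, adding masses where the points coincide. Put the remaining mass at zero. This law has variance $1/100$, and (22) holds at every $n_j$ with $c_0=1/2$.

*Step 2: the selection problem.* Divide the first $GKa^2$ coordinates into $G$ groups, each made of $K$ blocks of $a^2$ coordinates. The columns of the design are the unit vectors of these coordinates. A model consists of one block from each group, so there are $K^G\le M_n$ models.

Draw $f$ at random as follows. Independently in each group, choose one coordinate uniformly. Set $f$ equal to $a$ there, and to zero on the rest of the group. On the remaining $n-GKa^2$ coordinates, let $f$ be constant with squared norm $r_n$. By (22), $\|f\|_\infty\le b_n$. Every model is incorrect, and $\xi_n\ge r_n$.

*Step 3: most spikes are missed.* Fix a group. Condition on everything outside it, and on any randomization of the rule. Let $i^*$ be the position of the spike and let $\hat B$ be the selected block. Write $p=\mathbb P(e_1=a)$, and let $\mathbb P_0$ be the law of the group's data when there is no spike. For each coordinate $i$ of the group,

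$$\mathbb P(e_i=0,\ i\in\hat B\mid i^*=i)=\frac{\mathbb P(e_1=0)}{p}\,\mathbb P_0(y_i=a,\ i\in\hat B).$$

Indeed, on both sides $y_i=a$ and the other coordinates are pure noise.

Under $\mathbb P_0$, let $Y_k$ count the coordinates of block $k$ with $y_i=a$. It is binomial with mean $\mu=a^2p\le1$, so

$$E_0\max_kY_k\le\Big(\sum_kE_0Y_k^2\Big)^{1/2}\le(2K\mu)^{1/2}.$$

The noise is integer-valued, so $\mathbb P(e_1\ne0)\le\sigma^2$. Averaging over $i$ and using (22), we get

$$\mathbb P(i^*\in\hat B)\le\mathbb P(e_1\ne0)+\frac{E_0\max_kY_k}{K\mu}\le\frac1{100}+\Big(\frac2{K\mu}\Big)^{1/2}\le\frac1{50}.$$

By Markov's inequality, the rule misses at least $G/2$ spikes with probability at least $0.96$.

*Step 4: comparison with the best model.* Let $\alpha^\circ$ be the model that contains all the spikes. Then $E\|P_{\alpha^\circ}e\|^2=Ga^2/100$, so $\|P_{\alpha^\circ}e\|^2\le Ga^2/4$ with probability at least $0.96$. Thus, with probability at least $0.92$,

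$$\min(L_{\hat\alpha},R_{\hat\alpha})\ge r_n+Ga^2/2,\qquad\max(L_{\alpha^\circ},R_{\alpha^\circ})\le r_n+Ga^2/4 .$$

Both ratios are then at least $1+c$, where $c=c_0/(4+c_0)$. The probability bound holds on average over $f$, and hence for some $f$. ∎

## E. Proof of Proposition 1

Let $x\to\infty$ along a sequence on which $\log\{1/\mathbb P(|e_1|>x)\}=o(x^2)$. Put

$$n=\lceil x^2/\mathbb P(|e_1|>x)\rceil,\qquad k=\lceil x(\log n)^{1/2}\rceil .$$

Then $\log n=o(x^2)$. Hence $\log n=o(k)$, $k=o(x^2)$ and $x^2\le n$.

Let the first column of the design be the indicator of $\{1,\dots,k\}$. Let the other columns be the unit vectors of the coordinates $i>2k$. The list consists of all one-variable models and the full model.

For $t\in\{0,1\}$, let $f$ equal $1$ on the first $k$ coordinates, $t$ on the next $k$, and zero elsewhere. The problem is parametric for $t=0$ and nonparametric for $t=1$. In both cases $\xi_n\ge k$.

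The $C_p$ score $S_n(\alpha)+2\hat\sigma^2d_\alpha$ of the full model is at least $2\sigma^2n\{1+o_p(1)\}$. That of any one-variable model is at most $\|y\|^2+2\hat\sigma^2=\sigma^2n\{1+o_p(1)\}$. So, with probability tending to one, BC is restricted to the one-variable models. Its penalty is constant on them, and it selects the one with the largest $\|P_\alpha y\|^2$.

For the first variable this quantity is $k\{1+o_p(1)\}$. On the other hand,

$$\mathbb P\Big(\max_{i>2k}|e_i|\le x\Big)\le\exp\{-(n-2k)\mathbb P(|e_1|>x)\}\to0 .$$

Thus, with probability tending to one, BC selects a unit vector. The selected model has $L\ge x^2$ and $R=(1+t)k+\sigma^2$. The first variable has $L=tk+O_p(1)$ and $R=tk+\sigma^2$. Since $k=o(x^2)$, both claims follow. ∎

## F. Proof of Proposition 2

Let $M=\operatorname{card}(\mathcal A_n)$, and choose $t=t_n\to\infty$ with $t^2\log(2M)=o(n)$. Put $z_i=\psi_t(e_i)-E\psi_t(e_1)$. Then $E\|e-z\|^2=o(n)$ and $Ez_1^2\to\sigma^2$.

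The quantity $F_\alpha=\|P_\alpha^\perp(f+z)\|$ is a nonnegative, convex, 1-Lipschitz function of $z$, and

$$EF_\alpha^2=n\Delta_n(\alpha)+(n-d_\alpha)Ez_1^2 .$$

Inequality (12) and a union bound give $\max_\alpha|F_\alpha-(EF_\alpha^2)^{1/2}|=o_p(n^{1/2})$. Also

$$\max_\alpha|S_n(\alpha)^{1/2}-F_\alpha|\le\|e-z\|=o_p(n^{1/2}).$$

The hypotheses imply $n^{-1}\min_\alpha EF_\alpha^2\to\sigma^2$, and the result follows. ∎
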